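# Empirical Risk Minimization for Time Series without Stationarity or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasters commonly fit a recursive rule, such as the ARMA or GARCH prediction formula, by minimizing past losses, and they refit it as data arrive. Guarantees for this nonconvex procedure have relied on the past resembling the future. We show that for parameter-driven time series no such assumption is needed. The hidden process may be any sequence, random or deterministic, whose average size is bounded. If the rule is refitted every $b$ periods, its average out-of-sample loss over $T$ periods exceeds that of the best rule in hindsight by $O(b/\sqrt T)$ in expectation, and this order cannot be improved. The bound holds under an identification condition that we verify for ARMA, GARCH and threshold recursions. Without that condition, a refitting schedule is consistent for all contractive classes if and only if $b\to\infty$ and $b/\sqrt T\to0$. The proofs rest on an inequality showing that measurement noise isolates the minimizer of the empirical risk. The conclusions fail for observation-driven processes.

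## 1 Introduction

Learning theory aims to guarantee the performance of a procedure while assuming little about the data. Brownlees and Llorens-Terrazas (2021), henceforth BL, pursue this aim for recursive forecasting algorithms chosen by empirical risk minimization (ERM). Their time series is parameter-driven, meaning that it is a noisy measurement of a hidden process. They prove an oracle inequality with rate $\sqrt{\log T/T}$ without linking the algorithms to the data. The hidden process, however, must be a geometrically ergodic Markov chain. This excludes breaks, long memory and deterministic cycles, which are leading reasons to distrust a model.

This paper removes all assumptions on the dynamics of the hidden process. A rule that is fitted only once is then useless, so we study the usual practice of refitting on an expanding window. The difficulty is that the empirical risk is not convex. For example, exponential smoothing with discount $\beta\in[1/4,3/4]$, applied to $\cos(\pi t/3)$, has limiting mean square error $1/\{2(1-\beta+\beta^2)\}$, which is minimized at both endpoints. When distant rules are nearly tied, the data can make ERM switch to the wrong one at every refit. For this reason ERM is inconsistent for arbitrary sequences (Cesa-Bianchi and Lugosi, 2006).

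Our main finding is that measurement noise prevents this failure, whatever the hidden process does. Theorem 1 gives an oracle inequality with rate $b/\sqrt T$, where $b$ is the time between refits. Theorem 2 gives consistency for every contractive class when $1\ll b\ll\sqrt T$. Theorem 3 shows that the rate and both limits on $b$ are sharp, and that the results fail when the hidden process reacts to the observations. As an application, the GARCH(1,1) quasi-maximum likelihood estimator, refitted every period, forecasts within $O(T^{-1/2})$ of the best GARCH(1,1) rule for every volatility path of bounded average size.

The proofs use six intermediate propositions. Proposition 2 contains the main idea. It shows that the cumulative loss grows linearly away from its minimizer, up to a slack of order $T^{-1/2}$. Proposition 3 bounds the slack and Proposition 4 bounds the slope. Proposition 5 deduces that a refit moves the minimizer very little on average. Propositions 6 and 7 deal with classes that contain rules the noise cannot tell apart.

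Four remarks place the results in the literature.

First, risk bounds for nonstationary series, such as those of Kuznetsov and Mohri (2020) and Brock and Nagler (2026), include a discrepancy or drift term that need not vanish. Our criterion is cumulative and our bounds have no such term.

Second, online learning offers purpose-built methods that need no stationarity. These include gradient and aggregation methods for time series (Anava et al., 2013; Wintenberger, 2021). They also include artificial randomization of the empirical risk (Hannan, 1957; Kalai and Vempala, 2005; Li and Tewari, 2018), which extends to nonconvex losses (Agarwal et al., 2019; Suggala and Netrapalli, 2020). The idea that noise stabilizes a minimizer comes from this work. Here the estimator is left unmodified. The noise is not designed, and it enters the objective nonlinearly through the targets and all later forecasts.

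Third, the closest result for unmodified ERM that we know of is due to Block et al. (2024). They allow adaptively chosen smoothed covariates, but they require the square loss and a correctly specified class. Blanchard (2024) treats misspecification with a different algorithm. Accumulated prediction errors are also a classical subject (Dawid, 1984), with sharp results for linear regression (Wei, 1992) and for stationary data with a convergent estimator (West, 1996). In our setting the estimator need not converge.

Fourth, Proposition 2 is related to the isolation lemma of Mulmuley et al. (1987) and to the uniqueness of maximizers of Gaussian processes (Kim and Pollard, 1990). Its proof uses the replace-one identity of algorithmic stability (Bousquet and Elisseeff, 2002). We use that identity to deduce stability from a uniform law of large numbers.

Section 2 sets out the framework and Section 3 states the theorems. Section 4 gives applications, Section 5 outlines the proofs and Section 6 concludes. Complete proofs are in the Appendix.

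## 2 Basic Definitions and Assumptions

**Data generating process.** The series $\{Y_t,t\ge1\}$ takes values in a Borel set $\mathcal Y\subseteq\mathbb R$ with a $\sigma$-finite measure $\nu$. The hidden process $H=\{H_t,t\ge1\}$ takes values in a measurable space $\mathcal H$. Given the whole path $H$, the observations are independent and $Y_t$ has $\nu$-density $q(\cdot|H_t)$. The forecaster knows neither $q$ nor $H$.

**A.1 (Data generating process).** *There is a measurable function $\kappa:\mathcal H\to[1,\infty)$ such that:*

*(i) $\int(1+|y|)^8q(y|h)\,\nu(dy)\le\kappa(h)$ for all $h\in\mathcal H$;*

*(ii) for each $\Lambda<\infty$ there is a strictly positive measurable function $q_\Lambda$ with $q(\cdot|h)\ge q_\Lambda$ whenever $\kappa(h)\le\Lambda$.*

The function $\kappa$ measures the size of the hidden state. We condition on $H=\mathbf h$, write $\mathbb E_{\mathbf h}$ for the conditional expectation, and prove bounds that are uniform over
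$$\mathcal H_B=\Big\{\mathbf h=(h_t)_{t\ge1}:\ \frac1n\sum_{t=1}^n\kappa(h_t)\le B\ \text{ for all }n\ge1\Big\}.$$
With $\kappa(h)=C(1+|h|^8)$, A.1 covers the measurement equation of BL for real-valued series, and for positive series with multiplicative noise. It also allows count data.

**Algorithms.** Prediction rules are indexed by a nonempty compact set $\Theta\subset\mathbb R^p$. The state of a rule lies in a closed set $\mathcal F\subseteq\mathbb R^d$, equipped with any norm, and follows
$$f_{\theta\,t}=\Phi_\theta(f_{\theta\,t-1},Y_{t-1}),\qquad t\ge1,$$
where $f_{\theta\,0}=f^\circ\in\mathcal F$ and $Y_0=y^\circ\in\mathcal Y$ are fixed.

**A.2 (Algorithms).** *The maps $\Phi_\theta:\mathcal F\times\mathcal Y\to\mathcal F$ are measurable. For some $\bar\beta\in(0,1)$ and $C_0<\infty$, and all values of the arguments,*
$$|\Phi_\theta(f,y)-\Phi_\theta(f',y)|\le\bar\beta|f-f'|,\qquad|\Phi_\theta(f^\circ,y)|\le C_0(1+|y|),$$
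$$|\Phi_\theta(f,y)-\Phi_{\theta'}(f,y)|\le C_0(1+|f|+|y|)\,|\theta-\theta'|.$$

Continuity in $y$ is not required, so threshold recursions are included.

**Loss function.** The loss need not be convex.

**A.3 (Loss).** *The function $L:\mathcal Y\times\mathcal F\to\mathbb R$ is measurable and*
$$|L(y,f)-L(y,f')|\le C_0(1+|y|+|f|+|f'|)\,|f-f'|.$$

**Influence of an observation.** To treat finite samples and two-sided sequences together, we add a blank symbol $*$ to $\mathcal Y$. We set $|*|=0$, $L(*,\cdot)=0$ and $\Phi_\theta(f,*)=\Phi_\theta(f^\circ,y^\circ)$. Then A.2 and A.3 still hold, with a larger $C_0$.

Fix $\rho\in(\bar\beta^{1/2},1)$. For a sequence $y=(y_t)_{t\in\mathbb Z}$ define the dominating process
$$d_t=\sum_{j\ge0}\rho^j(1+|y_{t-j}|)^2 .$$
We consider only sequences for which it is finite. Let $f^m_{\theta\,t}$ be the state at date $t$ when the recursion starts from $f^\circ$ at date $t-m$, and put
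$$\ell_t^m(\theta;y)=L(y_t,f^m_{\theta\,t})-L(y_t,f^\circ),\qquad\ell_t(\theta;y)=\lim_{m\to\infty}\ell^m_t(\theta;y).$$
Thus $\ell_t^m$ depends only on $y_{t-m},\dots,y_t$. If $y$ is the observed series preceded by blanks, $\ell_t(\theta)$ equals $L(Y_t,f_{\theta\,t})$ up to a term free of $\theta$.

Let $y^{s,z}$ denote $y$ with $y_s$ replaced by $z$. This replacement changes the cumulative loss by
$$\Delta_s(\theta;y,z)=\sum_{t\ge s}\big[\ell_t(\theta;y^{s,z})-\ell_t(\theta;y)\big].$$
Lemma A.1 shows that these limits exist wherever we use them. Fix any $h^\circ\in\mathcal H$ and let $\mu$ be the law with density $q(\cdot|h^\circ)$. Let $\xi=(\xi_t)_{t\in\mathbb Z}$ and $\xi'$ consist of independent draws from $\mu$. The *influence distance* is the pseudometric
$$J(\theta,\theta')=\mathbb E\,|\Delta_0(\theta;\xi,\xi')-\Delta_0(\theta';\xi,\xi')|.$$
We write $\|\cdot\|$ and $\operatorname{Lip}(\cdot)$ for the supremum norm and the Lipschitz constant of a function of $\theta$.

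**Condition 1 (Identification).** *There are $c_0>0$ and $C_1<\infty$ such that (i) $J(\theta,\theta')\ge c_0|\theta-\theta'|$ on $\Theta^2$, and (ii) $\operatorname{Lip}(\ell_t-\ell_t^m)\le C_1\rho^md_t^2$ for all sequences and all $m\ge0$.*

Part (i) says that distinct rules react differently to noise. Part (ii) says that the slope of the loss in $\theta$ forgets the remote past. Neither part involves the hidden path or requires a unique best rule. Only Theorem 1 assumes this condition.

## 3 Empirical Risk Minimization

The empirical risk minimizer at date $n\ge1$ is any measurable selection
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}R_n(\theta),\qquad R_n(\theta)=\frac1n\sum_{t=1}^nL(Y_t,f_{\theta\,t}).$$
The initial rule $\hat\theta_0\in\Theta$ is fixed arbitrarily. The forecaster refits every $b$ periods, so that $\hat f_t=f_{\hat\theta_n\,t}$ with $n=b\lfloor(t-1)/b\rfloor$. Every forecast is made out of sample. We measure performance by the excess risk
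$$\mathcal E_T(b)=\frac1T\sum_{t=1}^TL(Y_t,\hat f_t)-\min_{\theta\in\Theta}R_T(\theta),$$
which is nonnegative by (3) below.

**Theorem 1.** *Suppose A.1–A.3 and Condition 1 hold. For every $B$ there is a constant $C$ such that, for all $T\ge1$ and $b\ge1$,*
$$\sup_{\mathbf h\in\mathcal H_B}\mathbb E_{\mathbf h}\,\mathcal E_T(b)\le C\min\Big\{1,\ b\sqrt{\frac pT}\Big\}.$$

The constant depends on $B$, $q$, $\kappa$, the diameter of $\Theta$ and the quantities fixed in Section 2. It has no further dependence on $p$.

**Theorem 2.** *Suppose A.1–A.3 hold. If $b_T\to\infty$ and $b_T/\sqrt T\to0$, then for every $B$*
$$\sup_{\mathbf h\in\mathcal H_B}\mathbb E_{\mathbf h}\,\mathcal E_T(b_T)\to0 .$$

Both results are sharp, already for two rules from the class studied by BL.

**Theorem 3.** *Let $Y_t=H_t+\epsilon_t$ with i.i.d. standard normal $\epsilon_t$, and let $Y_0=0$. Consider the square loss and the rules $f_{\theta\,t}=\theta+\alpha Y_{t-1}$, $\theta\in\{-1,1\}$. The following hold for all $b$ and $T$.*

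*(i) If $\alpha=1/2$, Condition 1 holds and there is a path with $|h_t|\le2$ such that $\mathbb E_{\mathbf h}\mathcal E_T(b)\ge\frac13\min\{1,b/\sqrt T\}$.*

*(ii) If $\alpha=1$ and $H_t\equiv0$, then $\mathbb E\,\mathcal E_T(b)\ge1/b$.*

*(iii) If $\alpha=1/2$ and $H_t$ may be a function of past observations, there is a process with uniformly bounded moments of every order for which $\mathbb E\,\mathcal E_T(b)\ge2$. For the process $Y_t=Y_{t-1}/2+\epsilon_t-\epsilon_{t-1}$, with $\epsilon_0=0$, we have $\mathbb E\,\mathcal E_T(b)\ge1/b$.*

Theorem 2 and parts (i) and (ii) give the following characterization.

**Corollary 1.** *The conclusion of Theorem 2 holds for all specifications satisfying A.1–A.3 if and only if $b_T\to\infty$ and $b_T/\sqrt T\to0$.*

### 3.1 Additional Discussion

For a random hidden process, Theorem 1 and Markov's inequality give $\mathcal E_T(b)\le Cb\sqrt{p/T}/\delta$ with probability at least $1-\delta-\mathbb P(H\notin\mathcal H_B)$. If $H$ is stationary, the maximal ergodic inequality bounds the last probability by $\mathbb E\kappa(H_1)/B$. The rate is therefore uniform over all stationary hidden processes with a given value of this moment, ergodic or not. In contrast, the ARMA process in Theorem 3(iii) mixes geometrically, yet refitting every period fails for it.

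Our criterion differs from that of BL, who fit once and evaluate on a later sample. Theorem 3(i) with $b=\lceil T/2\rceil$ shows that a single fit is not enough here. Refitting also costs little when a single fit does work. By (3), after any refit date $n$ the cumulative loss of $\hat f_t$ exceeds that of the frozen rule $\hat\theta_n$ by at most $T\mathcal E_T(b)$.

The results have limits. They concern exact global minimizers, and $\mathcal H_B$ excludes paths that drift to infinity. The constant in Theorem 1 comes from a minorization argument and may be very large.

When the rules have no memory, the same resampling idea needs neither smoothness nor identification. In the next result $\mathcal E_T(1)$ is defined with the losses $\ell(\theta,Z_t)$.

**Theorem 4.** *Let $Z_1,Z_2,\dots$ be independent, with laws satisfying $P_t\le\lambda P_s$ for all $s<t$. Let $\ell(\theta,z)\in[0,1]$ be indexed by an arbitrary set, and assume that the minima involved are attained and measurable. Then*
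$$\mathbb E\,\mathcal E_T(1)\le\frac1T+\frac\lambda T\sum_{n=1}^{T-1}\mathbb E\sup_\theta\frac1n\sum_{s=1}^n\big[\mathbb E\ell(\theta,Z_s)-\ell(\theta,Z_s)\big].$$

For classification with VC dimension $V\ge1$, the right side is $O(\lambda\sqrt{V/T})$, however often the distribution changes.

## 4 Applications

The algorithms of BL are the threshold recursions
$$\Phi_\theta(f,y)=\sum_{k=1}^K(\alpha_{0k}+\alpha_{1k}y+\beta_{1k}f)\,\mathbf 1\{y\in\mathcal Y_k\}.\tag{1}$$
Here $\mathcal Y$ is $\mathbb R$ or $(0,\infty)$, $\nu$ is Lebesgue measure, and the regimes $\mathcal Y_k$ are intervals with nonempty interior that partition $\mathcal Y$. The set $\Theta$ is a compact subset of the box
$$[\underline\alpha_0,\overline\alpha_0]^K\times[\underline\alpha_1,\overline\alpha_1]^K\times[0,\bar\beta]^K,\qquad\underline\alpha_1>0.$$
If $\mathcal Y=\mathbb R$ then $\mathcal F=\mathbb R$. Otherwise $\underline\alpha_0>0$ and $\mathcal F=[\underline\alpha_0,\infty)$.

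The loss is the Bregman loss $L(y,f)=\psi(y)-\psi(f)-\psi'(f)(y-f)$. We assume that $\psi$ is real analytic on $\mathcal Y$ with $\psi''>0$, and that $\psi''$ and $\psi'''$ are bounded on $\mathcal F$. All five losses listed by BL qualify. They include the square loss and the QLIKE loss, for which $\psi(u)=-\log u$.

**Proposition 1.** *The class (1) satisfies A.2 and A.3. Under A.1 it satisfies Condition 1 in each of the following cases:*

*(a) $\alpha_{1k}+\beta_{1k}<1$ for all $k$ and all $\theta\in\Theta$;*

*(b) the loss is QLIKE;*

*(c) $\mathcal Y=\mathbb R$, the loss is the square loss, and all intercepts $\alpha_{0k}$ are zero on $\Theta$.*

Thus Theorem 2 applies to the whole class, and Theorem 1 applies in these three cases. Theorem 3(ii) shows that some restriction is needed for Theorem 1.

**Forecasting a signal plus noise.** Let $Y_t=H_t+\epsilon_t$ with i.i.d. Gaussian noise independent of $H$, and take $\kappa(h)=C(1+h^8)$. Cases (a) and (c) cover least squares fitting of the ARMA(1,1) formula and of exponential smoothing. Refitting every period gives excess risk $O(T^{-1/2})$, uniformly over all signals with a given bound. The signal may break at every date.

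**Forecasting volatility from returns.** Let $Y_t=H_tz_t^2$ be a squared return, with i.i.d. standard normal $z_t$ independent of $H$. Take $\kappa(h)=C(1+h^8+|\log h|)$. Under the QLIKE loss with $K=1$, the ERM is the Gaussian quasi-maximum likelihood estimator of the GARCH(1,1). Case (b) gives the rate $T^{-1/2}$ with no restriction on $\alpha_{11}+\beta_{11}$. This covers all variance paths in a compact subset of $(0,\infty)$. It also gives the rate in probability for every stationary Gaussian log variance, including the long memory model of Breidt et al. (1998).

**Forecasting a latent target.** Let $m_t=\mathbb E_{\mathbf h}Y_t$, for example the variance measured by an unbiased realized measure. A difference of two Bregman losses is affine in the target, as exploited by Patton (2011) and BL. Given $\mathbf h$, the forecasts are independent of $Y_t$. Theorem 1 therefore yields
$$\frac1T\sum_{t=1}^T\mathbb E_{\mathbf h}L(m_t,\hat f_t)\le\inf_{\theta\in\Theta}\frac1T\sum_{t=1}^T\mathbb E_{\mathbf h}L(m_t,f_{\theta\,t})+Cb\sqrt{\frac pT}.$$
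The refitted filter tracks the latent path nearly as well as a filter tuned with knowledge of that path.

## 5 Proof of Theorems 1 and 2

Throughout, A.1–A.3 hold, $\mathbf h\in\mathcal H_B$ is fixed and $\mathbb E=\mathbb E_{\mathbf h}$. Constants do not depend on $\mathbf h$, $n$, $b$ or $T$.

Put $\kappa_t=\kappa(h_t)+\kappa(h^\circ)$ for $t\ge1$ and $\kappa_t=\kappa(h^\circ)$ for $t\le0$. Define the weights
$$w_t=\sum_{j\ge0}\rho^j\kappa_{t-j},\qquad\omega_t=\sum_{j\ge0}\rho^{j/2}w_{t+j},\qquad w(I)=\sum_{t\in I}w_t.$$
We have $w_t\ge1$, and the definition of $\mathcal H_B$ gives
$$\sum_{t=1}^n(w_t+\omega_t)\le Cn\qquad\text{for all }n\ge1.\tag{2}$$

### 5.1 Isolation of the Minimizer

Fix $n\ge1$ and let $F_n=\sum_{t=1}^n\ell_t$. Put $N=\lceil n/2\rceil$ and $\mathcal V=\sigma(Y_t:t>N)$. For $s\le N$, let $F_n^s$ be $F_n$ recomputed with $Y_s$ replaced by an independent copy $Y_s'$. Then $F_n^s-F_n=\Delta_s$, evaluated at the sample $Y_1,\dots,Y_n$ padded with blanks.

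Let $\mathbb E'$ denote expectation over the copies only. The variable $\Delta_s(\theta)-\Delta_s(\theta')$ is symmetrically distributed, so we may define
$$J_n(\theta,\theta')=\frac1N\sum_{s=1}^N\mathbb E\big(\Delta_s(\theta)-\Delta_s(\theta')\big)_+=\frac1{2N}\sum_{s=1}^N\mathbb E\,|\Delta_s(\theta)-\Delta_s(\theta')|.$$
Define also
$$U_n=\sup_\theta\Big|\frac1N\sum_{s=1}^N\mathbb E'\Delta_s(\theta)\Big|+\sup_{\theta,\theta'}\Big|\frac1N\sum_{s=1}^N\mathbb E'\big(\Delta_s(\theta)-\Delta_s(\theta')\big)_+-J_n(\theta,\theta')\Big|.$$

**Proposition 2 (Isolation).** *Let $\Gamma\subseteq\Theta$ be nonempty and compact, and let $g$ be a $\mathcal V$-measurable random continuous function on $\Gamma$. Let $\theta_g$ be a measurable function of the observations that minimizes $F_n+g$ over $\Gamma$. Then the slack*
$$W(g)=\sup_{\theta\in\Gamma}\Big\{J_n(\theta_g,\theta)-\big[(F_n+g)(\theta)-(F_n+g)(\theta_g)\big]\Big\}$$
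*is nonnegative and satisfies $\mathbb E[W(g)|\mathcal V]\le\mathbb E[U_n|\mathcal V]$.*

The bound does not depend on $g$ or on the shape of $\mathbb EF_n$. This is why the hidden path can be arbitrary.

**Proposition 3.** *For all $n\ge1$, $(\mathbb EU_n^2)^{1/2}\le C\sqrt{p/n}$.*

**Proposition 4.** *For every $\eta>0$ there are $c>0$ and $n_0\ge1$ such that $J_n(\theta,\theta')\ge c\,(J(\theta,\theta')-\eta)$ for all $n\ge n_0$ and all $\theta,\theta'$. Under Condition 1(ii), the same holds with $\eta|\theta-\theta'|$ in place of $\eta$.*

### 5.2 Performance Bounds for the Refitted ERM

For $0\le k<T/b$, let $I_k$ be the block of dates $kb<t\le\min\{(k+1)b,T\}$. Put $g_k=\sum_{t\in I_k}\ell_t$ and $F_0=0$. The minima of the successive objectives telescope, which gives the standard decomposition
$$T\,\mathcal E_T(b)=\sum_kr_k,\qquad r_k=(F_{kb}+g_k)(\hat\theta_{kb})-\min_\Theta(F_{kb}+g_k).\tag{3}$$
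Each term satisfies $0\le r_k\le2\|g_k\|$.

The next bound is obtained by adding $g_k$ to the objective in small steps and applying Proposition 2 at each step.

**Proposition 5.** *Under Condition 1 there is $n_0\ge1$ such that, whenever $kb\ge n_0$,*
$$\mathbb Er_k\le C\sum_{t\in I_k}w_t\big(b\sqrt{p/t}+\rho^{t/2}\big).$$

Summing over blocks gives Theorem 1. For Theorem 2 we separate two kinds of switches. Rules that are far apart in $J$ are rarely close to a tie.

**Proposition 6.** *For every $\varepsilon>0$ there are $C_\varepsilon$ and $n_0\ge1$ such that, for all $n\ge n_0$ and $x\ge0$,*
$$\mathbb P\big(\exists\,\theta,\theta':\ J(\theta,\theta')>\varepsilon,\ \ F_n(\theta)\vee F_n(\theta')\le\min F_n+x\big)\le C_\varepsilon\frac{1+x}{\sqrt n}.$$

Rules that are close in $J$ may be tied often. However, their average loss difference over a long block is almost independent of the hidden path. This parallels the description of stationary sums with zero long run variance as telescoping sums (Leonov, 1961). Let $\bar R(\theta)=\mathbb E\ell_0(\theta;\xi)$ and $Q_I=\sum_{t\in I}(\ell_t-\bar R)$.

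**Proposition 7.** *For every $\eta>0$ there is $\varepsilon>0$ such that, for every finite interval $I$ of positive integers,*
$$M_I=\sup_{J(\theta,\theta')\le\varepsilon}|Q_I(\theta)-Q_I(\theta')|\qquad\text{satisfies}\qquad\mathbb EM_I\le C\big(w(I)^{1/2}+\eta\,w(I)\big).$$
*The constant $C$ does not depend on $\eta$.*

Switches of the first kind are harmless when $b\ll\sqrt T$, and those of the second kind when $b\gg1$.

## 6 Conclusions

For parameter-driven time series, refitted ERM competes with the best rule in hindsight without stationarity, mixing or correct specification. The measurement noise supplies the randomization that online algorithms add by design. Under Condition 1, refitting every period attains the rate $T^{-1/2}$. For general contractive classes, the time between refits must diverge, and must do so more slowly than $\sqrt T$.

## Appendix A: Proofs of Sections 3 and 5

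Call a random two-sided sequence *admissible* if its entries are independent and the entry at each date $t$ is blank, has law $\mu$, or (for $t\ge1$) has the law of $Y_t$. Put
$$\Delta_s^m=\sum_{t=s}^{s+m}\big[\ell_t^m(\cdot\,;y^{s,z})-\ell_t^m(\cdot\,;y)\big],\qquad\Delta_s^{-1}=0.$$
This depends only on $z$ and $y_{s-m},\dots,y_{s+m}$.

**Lemma A.1.** *For every sequence and every $m\ge0$,*
$$\|\ell_t^m\|+\operatorname{Lip}(\ell_t^m)\le Cd_t,\qquad\|\ell_t-\ell_t^m\|\le C\rho^md_t.\tag{4}$$
*The first bound also holds for $\ell_t$. If $y$ and $y^{s,z}$ are admissible, then $\mathbb Ed_t^4\le Cw_t$ and*
$$\mathbb E\|\Delta_s-\Delta_s^{m-1}\|^2\le C\rho^m\omega_s,\qquad\mathbb E\operatorname{Lip}(\Delta_s^m)^2\le C(m+1)\sum_{j=0}^mw_{s+j}.\tag{5}$$
*Under Condition 1(ii), the first bound in (5) also holds with $\operatorname{Lip}$ in place of $\|\cdot\|$. For $(\xi,\xi')$ the weights can be replaced by constants.*

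*Proof.* Let $v_t=\sum_{j\ge0}\rho^j(1+|y_{t-j}|)$. Then $v_t^2\le Cd_t$ and $v_{t-j}\le\rho^{-j}v_t$. Iterating A.2 gives $|f^m_{\theta\,t}|\le Cv_t$. For $m'\ge m$ it then gives
$$|f^{m'}_{\theta\,t}-f^m_{\theta\,t}|\le C\bar\beta^mv_{t-m}\le C\rho^mv_t,\qquad\operatorname{Lip}(f^m_{\cdot\,t})\le C\sum_{j\ge1}\bar\beta^{j-1}v_{t-j}\le Cv_t.$$
With A.3 this proves (4). The bound on $\mathbb Ed_t^4$ follows from Jensen's inequality and A.1(i).

Let $\bar d_t=d_t(y)+d_t(y^{s,z})$. For $j\ge1$, the function $\ell_{s+j}^{j-1}$ does not involve date $s$. By (4), the term $t=s+j$ of $\Delta_s$ therefore has norm at most $C\rho^j\bar d_{s+j}$. This bound also holds for $j=0$. Using (4) once more for the terms $j<m$,
$$\|\Delta_s-\Delta_s^{m-1}\|\le C\sum_{j\ge0}\rho^{j\vee m}\bar d_{s+j}\le C\rho^{m/2}\sum_{j\ge0}\rho^{j/2}\bar d_{s+j}.$$
Also $\operatorname{Lip}(\Delta_s^m)\le C\sum_{j=0}^m\bar d_{s+j}$. The Cauchy–Schwarz inequality gives (5). Under Condition 1(ii), the displayed bound holds for $\operatorname{Lip}$ with $\bar d^{\,2}$ in place of $\bar d$. ∎

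**Lemma A.2.** *Let $X_1,\dots,X_N$ be random functions on a compact set $\Gamma\subset\mathbb R^k$ of diameter at most $D$. Let $X_s^m$ depend only on the entries $s-m,\dots,s+m$ of an independent sequence, and put $X_s^{-1}=0$. Suppose that for all $m\ge0$*
$$\sum_s\mathbb E\|X_s-X_s^{m-1}\|^2\le AN\rho^m,\qquad\sum_s\mathbb E\operatorname{Lip}(X_s^m)^2\le AN(m+1)^3.$$
*Then $\mathbb E\|\sum_s(X_s-\mathbb EX_s)\|^2\le CAkN$, where $C$ depends only on $\rho$ and $D$.*

*Proof.* Suppose first that $V_s$ are independent random functions with $|V_s(\gamma)-V_s(\gamma')|^2\le a_s|\gamma-\gamma'|$. In the metric $|\gamma-\gamma'|^{1/2}$, the set $\Gamma$ has $u$-covering number at most $(1+2D/u^2)^k$. Symmetrization and the entropy bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3) give
$$\mathbb E\Big\|\sum_s(V_s-\mathbb EV_s)\Big\|^2\le Ck\sum_s\mathbb E\big(\|V_s\|^2+Da_s\big).$$

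Now take $V_s=X_s^m-X_s^{m-1}$ and $a_s=2\|V_s\|\operatorname{Lip}(V_s)$. These functions are independent within each residue class of $s$ modulo $2m+1$. By the hypotheses and Cauchy–Schwarz,
$$\sum_{s=1}^N\mathbb E\big(\|V_s\|^2+Da_s\big)\le CAN(m+1)^{3/2}\rho^{m/2}.$$
Combining the residue classes gives
$$\mathbb E\Big\|\sum_{s=1}^N(V_s-\mathbb EV_s)\Big\|^2\le CAkN(m+1)^{5/2}\rho^{m/2}.$$
The square roots of these bounds are summable in $m$. ∎

**Proof of Proposition 2.** Taking $\theta=\theta_g$ shows that $W(g)\ge0$. Write $G=F_n+g$, $G^s=F_n^s+g$ and $e(\theta)=G(\theta)-G(\theta_g)\ge0$. Put $\pi_s=G^s(\theta_g)-\min_\Gamma G^s\ge0$. For every $\theta\in\Gamma$,
$$\pi_s\ge\big(G^s(\theta_g)-G^s(\theta)\big)_+=\big(\Delta_s(\theta_g)-\Delta_s(\theta)-e(\theta)\big)_+\ge\big(\Delta_s(\theta_g)-\Delta_s(\theta)\big)_+-e(\theta).$$
Apply $\mathbb E'$ and average over $s$. This shows that $W(g)$ is at most $N^{-1}\sum_s\mathbb E'\pi_s$ plus the second supremum in $U_n$.

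Next,
$$\pi_s=\Delta_s(\theta_g)+\big(\min_\Gamma G-\min_\Gamma G^s\big).$$
The term in parentheses is bounded in absolute value by $\|\Delta_s\|$, so it is integrable. It changes sign when $Y_s$ and $Y_s'$ are exchanged, and this exchange preserves the conditional law given $\mathcal V$. Its conditional mean is therefore zero. Hence
$$\mathbb E\Big[\frac1N\sum_s\mathbb E'\pi_s\,\Big|\,\mathcal V\Big]=\mathbb E\Big[\frac1N\sum_s\mathbb E'\Delta_s(\theta_g)\,\Big|\,\mathcal V\Big].$$
This is at most the conditional mean of the first supremum in $U_n$. ∎

**Proof of Proposition 3.** Apply Lemma A.2 to $\mathbb E'\Delta_s(\theta)$, which has mean zero, on $\Theta$. Apply it also to $\mathbb E'(\Delta_s(\theta)-\Delta_s(\theta'))_+$ on $\Theta^2$. In both cases $X_s^m$ is obtained by replacing $\Delta_s$ with $\Delta_s^m$. The hypotheses follow from (2), (5) and Jensen's inequality, since the positive part is 1-Lipschitz. ∎

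**Proof of Proposition 4.** Write $\delta u=u(\theta)-u(\theta')$. Let $\tau=1$ for the first claim and $\tau=|\theta-\theta'|$ for the second.

By (2) there is a constant $C_2$ such that $\omega_s\le C_2$ for at least half of the dates $s\le N$. Fix $m$, to be chosen below. Call such a date *good* if, in addition, the window $[s-m,s+m]$ lies in $[1,n]$. For $n\ge n_0(m)$ there are at least $N/4$ good dates. On the window of a good date we have $\kappa(h_t)\le\Lambda=C_2\rho^{-m}$.

For $a>0$ let $\mathcal S_a=\{y:q_\Lambda(y)\ge a\,q(y|h^\circ)\}$. Then $\mu(\mathcal S_a)\to1$ as $a\to0$. Given a good date $s$, replace the observations in its window and the copy $Y_s'$ by independent draws from $\mu$. Let $\tilde\Delta_s$ be the resulting influence, and let $\Omega_a$ be the event that all $2m+2$ draws lie in $\mathcal S_a$. By independence and A.1(ii),
$$\mathbb E|\delta\Delta_s|\ge a^{2m+2}\,\mathbb E\big[|\delta\tilde\Delta_s|\mathbf 1_{\Omega_a}\big].$$
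The function $\tilde\Delta_s^m$ has the law of $\Delta_0^m(\cdot\,;\xi,\xi')$. We apply Lemma A.1 to the modified sequence, which is admissible, and to $\xi$. This gives
$$\mathbb E\big[|\delta\tilde\Delta_s|\mathbf 1_{\Omega_a}\big]\ge J(\theta,\theta')-C\rho^{m/2}\tau-C(m+1)\,|\theta-\theta'|\,\mathbb P(\Omega_a^c)^{1/2}.$$
Choose first $m$ and then $a$ so that each error term is at most $\eta\tau/2$. Summing over good dates proves both claims with $c=a^{2m+2}/8$. ∎

**Proof of Proposition 5.** Proposition 4 with $\eta=c_0/2$ gives $c>0$ and $n_0$ such that $J_n(\theta,\theta')\ge c|\theta-\theta'|$ for $n\ge n_0$. Let $n=kb\ge n_0$ and put
$$g=\sum_{t\in I_k}\ell_t^{\,t-N-1}.$$
This function is $\mathcal V$-measurable. Since $N\le t/2$ on $I_k$, Lemma A.1 gives $\mathbb E\|g_k-g\|\le C\sum_{t\in I_k}\rho^{t/2}w_t$.

Let $G=1\vee\operatorname{Lip}(g)$ and $M=\lceil2G/c\rceil$. Both are $\mathcal V$-measurable. For $0\le j\le M$, let $\theta_j$ minimize $F_n+(j/M)g$ over $\Theta$, with $\theta_0=\hat\theta_n$. The optimality of $\theta_{j+1}$ implies
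$$\big(F_n+\tfrac jMg\big)(\theta_{j+1})-\big(F_n+\tfrac jMg\big)(\theta_j)\le\frac{g(\theta_j)-g(\theta_{j+1})}M\le\frac c2|\theta_{j+1}-\theta_j|.$$
By the definition of the slack, the left side is at least $c|\theta_{j+1}-\theta_j|-W(jg/M)$. Hence $|\theta_{j+1}-\theta_j|\le2W(jg/M)/c$.

Since $F_n(\theta_0)\le F_n(\theta_M)$,
$$r_k\le g(\theta_0)-g(\theta_M)+2\|g_k-g\|\le\frac{2G}c\sum_{j<M}W(jg/M)+2\|g_k-g\|.$$
Condition on $\mathcal V$ and apply Propositions 2 and 3. The first term on the right has mean at most
$$C\,\mathbb E[G^2U_n]\le C(\mathbb EG^4)^{1/2}\sqrt{p/n}.$$
By Lemma A.1, $(\mathbb EG^4)^{1/2}\le C(\sum_{t\in I_k}w_t^{1/4})^2\le Cb\,w(I_k)$. The claim follows because $t\le2n$ on $I_k$. ∎

**Proof of Theorem 1.** By (3) and Lemma A.1, $\mathbb Er_k\le Cw(I_k)$ for every block. With (2), this gives $\mathbb E\mathcal E_T(b)\le C$. It also shows that the blocks with $kb<n_0$ contribute at most $C(n_0+b)$ to $T\,\mathbb E\mathcal E_T(b)$.

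Summation by parts and (2) give $\sum_{t=1}^Tw_t/\sqrt t\le C\sqrt T$ and $\sum_{t\ge1}\rho^{t/2}w_t\le C$. By Proposition 5, the remaining blocks contribute at most $Cb\sqrt{pT}$. ∎

**Proof of Proposition 6.** By (5), $J$ is continuous. Cover $\Theta$ by finitely many compact subsets, called cells, of $J$-diameter at most $\varepsilon/4$. Two rules with $J>\varepsilon$ lie in cells $\Gamma_1,\Gamma_2$ such that $J\ge\varepsilon/2$ on $\Gamma_1\times\Gamma_2$. Such cells are disjoint. By Proposition 4 with $\eta=\varepsilon/4$, there is $a>0$ with $J_n\ge2a$ on $\Gamma_1\times\Gamma_2$ for $n\ge n_0$.

Let $X=\min_{\Gamma_1}F_n-\min_{\Gamma_2}F_n$. For $u\in\mathbb R$, apply Proposition 2 with $\Gamma=\Gamma_1\cup\Gamma_2$ and $g=u\mathbf 1_{\Gamma_2}$, which is continuous on $\Gamma$. Comparing $\theta_g$ with the best rule in the other cell gives $W(g)\ge2a-|X-u|$. Therefore
$$\mathbb P(|X-u|\le a)\le\mathbb EU_n/a\le C_\varepsilon/\sqrt n\qquad\text{for every }u.$$
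It follows that $\mathbb P(|X|\le x)\le C_\varepsilon(1+x)/\sqrt n$. The event in the proposition implies $|X|\le x$ for one of finitely many pairs of cells. ∎

**Proof of Proposition 7.** Let $\mathcal N=\{(\theta,\theta'):J(\theta,\theta')=0\}$, $I=(n_1,n_2]$ and $\delta u=u(\theta)-u(\theta')$. Take $\xi$ independent of the observations. Let $\tilde Y$ equal $Y$ on $I$ and $\xi$ elsewhere.

Pass from $\xi$ to $\tilde Y$ by changing one entry at a time. Each step changes the cumulative loss by some $\Delta_s(\cdot\,;y,z)$. The law of $(y,z)$ is absolutely continuous with respect to that of $(\xi,\xi')$, because only finitely many marginals differ and $q(\cdot|h^\circ)>0$. Hence $\delta\Delta_s=0$ almost surely on a countable dense subset of $\mathcal N$, and by continuity on all of $\mathcal N$. Thus, almost surely,
$$\sum_{t>n_1}\delta\big[\ell_t(\cdot\,;\tilde Y)-\ell_t(\cdot\,;\xi)\big]=0\qquad\text{on }\mathcal N.$$
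It follows that
$$\frac12\sup_{\mathcal N}|\delta Q_I|\le\Big\|\sum_{t\in I}\big(\ell_t(\cdot\,;\xi)-\bar R\big)\Big\|+\sum_{t\in I}\|\ell_t(\cdot\,;Y)-\ell_t(\cdot\,;\tilde Y)\|+\sum_{t>n_2}\|\ell_t(\cdot\,;\tilde Y)-\ell_t(\cdot\,;\xi)\|.$$
The first term has mean at most $C|I|^{1/2}$, by (4) and Lemma A.2. By (4), the summands of the other two terms are at most
$$C\rho^{t-n_1}\big(d_t(Y)+d_t(\tilde Y)\big)\qquad\text{and}\qquad C\rho^{t-n_2}\big(d_t(\tilde Y)+d_t(\xi)\big).$$
Each $d_t$ appearing here has fourth moment at most $Cw(I)$. Hence $\mathbb E\sup_{\mathcal N}|\delta Q_I|\le Cw(I)^{1/2}$.

By compactness, there is $\varepsilon>0$ such that every pair with $J\le\varepsilon$ lies within Euclidean distance $\eta$ of $\mathcal N$. The claim follows because $\mathbb E\operatorname{Lip}(Q_I)\le Cw(I)$. ∎

**Proof of Theorem 2.** Fix $\eta>0$ and $\lambda>0$. Take $\varepsilon$ from Proposition 7 and $n_0$ from Proposition 6. Consider a block with $n=kb\ge n_0$. Let $\theta=\hat\theta_n$, let $\theta'$ minimize $F_n+g_k$, and write $\delta u=u(\theta)-u(\theta')$. With $O_k=2\|g_k\|$,
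$$\delta F_n\le0,\qquad r_k\le\delta g_k\le O_k,\qquad F_n(\theta')\le\min F_n+O_k.$$

If $J(\theta,\theta')\le\varepsilon$, then $n\,\delta\bar R\le\delta F_n+M_{(0,n]}\le M_{(0,n]}$. Consequently
$$r_k\le|I_k|\,\delta\bar R+M_{I_k}\le\frac bnM_{(0,n]}+M_{I_k}.$$
If $J(\theta,\theta')>\varepsilon$, there are two possibilities. Either $O_k>\lambda b$, so that $r_k\le O_k^2/(\lambda b)$. Or $O_k\le\lambda b$, so that $r_k\le\lambda b$ and the event in Proposition 6 occurs with $x=\lambda b$. Since $\mathbb EO_k^2\le Cb\,w(I_k)$, we obtain
$$\mathbb Er_k\le C\Big[\frac b{\sqrt n}+\eta b+w(I_k)^{1/2}+\Big(\eta+\frac1\lambda\Big)w(I_k)\Big]+C_\varepsilon\frac{\lambda b(1+\lambda b)}{\sqrt n}.$$

Over these blocks, $\sum_kb/\sqrt{kb}\le2\sqrt T$ and $\sum_kw(I_k)^{1/2}\le CT/\sqrt b$. The earlier blocks contribute at most $C(n_0+b)$. Therefore
$$\mathbb E\,\mathcal E_T(b)\le C\Big(\eta+\frac1\lambda+\frac1{\sqrt b}+\frac1{\sqrt T}+\frac{n_0+b}T\Big)+2C_\varepsilon\frac{\lambda(1+\lambda b)}{\sqrt T}.$$
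Put $b=b_T$ and let $T\to\infty$. Then let $\eta\to0$ and $\lambda\to\infty$. ∎

**Proof of Theorem 3.** Put $X_t=Y_t-\alpha Y_{t-1}$ and $S_n=\sum_{t=1}^nX_t$. Let $a_t$ be the rule in force at date $t$. On block $k\ge1$ it equals $\operatorname{sign}(S_{kb})$, and
$$T\,\mathcal E_T(b)=2|S_T|-2\sum_{t=1}^Ta_tX_t.$$

(i) Condition 1 holds by Proposition 1(a). By symmetry assume $\hat\theta_0=1$. Let $x_t=-1/2$ on $I_0$ and $x_t=(-1)^{k+1}$ on the $k$th block for $k\ge1$. Put $h_0=0$ and $h_t=h_{t-1}/2+x_t$. Then $|h_t|\le2$ and $\mathbb EX_t=x_t$.

For $k\ge1$ and $n=kb$,
$$S_n=(-1)^k\frac b2+\frac12\sum_{t<n}\epsilon_t+\epsilon_n,$$
which has variance at most $T$. Hence $(-1)^k\,\mathbb E\operatorname{sign}(S_n)\ge\pi$, where $\pi=\mathbb P(|\epsilon_1|\le b/(2\sqrt T))$.

The sum $\sum_{t\in I_k}X_t$ equals $(-1)^{k+1}|I_k|-\epsilon_n/2$ plus a centered variable independent of $S_n$. Also $\mathbb E[\epsilon_n\operatorname{sign}(S_n)]\ge0$. Therefore $-\mathbb E\sum_{t\in I_k}a_tX_t\ge\pi|I_k|$. For $k=0$ the same expectation equals $|I_0|/2$. Thus $\mathbb E\mathcal E_T(b)\ge\pi$. By concavity of the normal distribution function on $[0,\infty)$,
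$$\pi\ge\mathbb P(|\epsilon_1|\le1/2)\min\{1,b/\sqrt T\}\ge\tfrac13\min\{1,b/\sqrt T\}.$$

(ii) Here $S_n=\epsilon_n$. We have $-\mathbb E\sum_{t\in I_k}a_tX_t=\mathbb E|\epsilon_1|$ for $k\ge1$, and this expectation is zero for $k=0$. Hence $T\,\mathbb E\mathcal E_T(b)=2\lceil T/b\rceil\,\mathbb E|\epsilon_1|\ge T/b$.

(iii) Following the classical argument of Cover (1965), take $H_t=Y_{t-1}/2-a_t$. Then $X_t=-a_t+\epsilon_t$, so $\mathbb Ea_tX_t=-1$. The moments are bounded because $|Y_t|\le|Y_{t-1}|/2+1+|\epsilon_t|$. For the ARMA process we again have $S_n=\epsilon_n$, and the calculation in (ii) applies. ∎

**Proof of Theorem 4.** Use (3) with $b=1$, and note that $r_0\le1$. Fix $n\ge1$ and let $F=\sum_{s=1}^n\ell(\cdot,Z_s)$. For a point $z$, let $\theta_z$ minimize $F+\ell(\cdot,z)$, and let $r(z)$ be the excess of $\hat\theta_n$ in this objective. Then $r_n=r(Z_{n+1})$.

Let $\pi_s(z)\ge0$ be the excess of $\hat\theta_n$ in the objective $F-\ell(\cdot,Z_s)+\ell(\cdot,z)$. Comparison with $\theta_z$ gives
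$$\pi_s(z)\ge r(z)+\ell(\theta_z,Z_s)-\ell(\hat\theta_n,Z_s).$$
Average over $s$ and use $F(\theta_z)\ge F(\hat\theta_n)$. This yields $r(z)\le n^{-1}\sum_s\pi_s(z)$.

Let $Z_s'$ be an independent copy of $Z_s$. Since $P_{n+1}\le\lambda P_s$,
$$\mathbb E\pi_s(Z_{n+1})\le\lambda\,\mathbb E\pi_s(Z_s')=\lambda\,\mathbb E\big[\ell(\hat\theta_n,Z_s')-\ell(\hat\theta_n,Z_s)\big].$$
The equality holds because replacing $Z_s$ by $Z_s'$ does not change the expected minimum. Averaging over $s$ and summing over $n$ completes the proof. ∎

## Appendix B: Identification of Threshold Recursions

**Proof of Proposition 1.** A.2 holds on the whole box by inspection of (1). A.3 holds because $\partial_fL(y,f)=\psi''(f)(f-y)$.

*Step 1: Condition 1(ii).* Let $f_{\theta\,t}$ denote the limit of $f^m_{\theta\,t}$. The difference $f_{\theta\,t}-f^m_{\theta\,t}$ equals $f_{\theta\,t-m}-f^\circ$ times a product of $m$ factors, each of which is some $\beta_{1k}$ or zero. With $v_t$ as in Lemma A.1, this difference and its gradient in $\theta$ are bounded by
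$$C(m+1)\bar\beta^mv_{t-m}\le C\rho^mv_t,$$
since $\bar\beta<\rho^2$. At a nonblank date, $\nabla\ell_t=\psi''(f_{\theta\,t})(f_{\theta\,t}-y_t)\nabla f_{\theta\,t}$. The bounds on $\psi''$ and $\psi'''$ then give $|\nabla(\ell_t-\ell^m_t)|\le C\rho^mv_t^3\le C\rho^md_t^2$ on the box. The box is convex, so Condition 1(ii) holds. The same bound shows that $\Delta_0(\cdot\,;\xi,\xi')$ is almost surely continuously differentiable.

*Step 2: Two alternatives.* Suppose Condition 1(i) fails. Take distinct $\theta_j,\theta_j'\in\Theta$ with $J(\theta_j,\theta'_j)/|\theta_j-\theta_j'|\to0$, and pass to a convergent subsequence. By Fatou's lemma, $\delta\Delta_0(\cdot\,;\xi,\xi')=0$ almost surely for one of the following operators:

- **(A)** $\delta u=u(\theta)-u(\theta')$, for some distinct $\theta,\theta'\in\Theta$;
- **(B)** $\delta u=e^\top\nabla u(\theta)$, for some $\theta\in\Theta$ and a limit $e$ of the unit vectors $(\theta_j-\theta_j')/|\theta_j-\theta_j'|$.

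Choose a regime $k$ whose parameters, written $(\alpha_0,\alpha,\beta)$, are not all annihilated by $\delta$. We derive a contradiction by showing that $\delta\alpha_0=\delta\alpha=\delta\beta=0$.

*Step 3: Deterministic sequences.* Let $z$ and the entries of $y$ lie in a compact subset of the interior of $\mathcal Y_k$. For $\eta\in(0,1)$, consider the event
$$|\xi'-z|<\eta,\qquad|\xi_t-y_t|<\eta\ \text{ for }|t|\le m,\qquad|\xi_t|\le|t|\ \text{ for }|t|>m.$$
It has positive probability, because $\mu$ has a positive density and a finite mean. On this event, and also at $(y,z)$, the pathwise bound in the proof of Lemma A.1 gives $|\delta(\Delta_0-\Delta_0^m)|\le C\rho^{m/2}$. The function $\delta\Delta_0^m$ is continuous at $(y,z)$. Letting $\eta\to0$ and then $m\to\infty$ shows that $\delta\Delta_0(\cdot\,;y,z)=0$.

On such sequences the forecast is
$$f_t=\frac{\alpha_0}{1-\beta}+\alpha\sum_{j\ge1}\beta^{j-1}y_{t-j}.$$
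From now on we use this single-regime formula to define $\ell_t$ and $\Delta_s$ for every *compact* sequence, meaning one with values in a compact subset of $\mathcal Y$.

Join a compact $(y,z)$ by a line segment to a constant sequence in the interior of $\mathcal Y_k$. Along the segment the forecasts and their gradients are affine, with uniformly bounded coefficients, and the forecasts stay in a compact subset of $\mathcal Y$. The terms of $\delta\Delta_0$ therefore extend holomorphically to a common neighborhood of the segment, where they are $O(\rho^t)$. Their sum vanishes near one end of the segment, so it vanishes along all of it.

By shift invariance, $\delta\Delta_s=0$ for all $s$ and all compact sequences. Changing one entry at a time gives
$$\sum_{t\in\mathbb Z}\big[\delta\ell_t(y)-\delta\ell_t(y')\big]=0\qquad\text{for compact }y,y'\text{ with }\sum_t|y_t-y_t'|<\infty.\tag{6}$$
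Infinitely many changes are allowed because, on a fixed compact set, the sum is Lipschitz in $\sum_t|y_t-y'_t|$.

We also record a consequence of the recursion. If $\delta f_1=\delta f_2=0$, then $\delta\alpha_0+y_1\,\delta\alpha+f_1\,\delta\beta=0$. Since $\alpha>0$, varying $y_0$ varies $f_1$. It therefore suffices to prove $\delta f_1=\delta f_2=0$ for arbitrary $y_0$ and $y_1$.

*Step 4: Case (a).* Let $y^*=\alpha_0/(1-\alpha-\beta)\in\mathcal Y$. The rule $\theta$ predicts the constant sequence $y^*$ exactly.

Under (A), let $\chi(u)$ be the value of $\delta\ell_t$ at the constant sequence $u$. Change $n$ consecutive entries from $u$ to $u'$. By (6), $n(\chi(u')-\chi(u))=O(1)$, so $\chi$ is constant. It is nonpositive at $y^*$ and nonnegative at the corresponding point for $\theta'$. Hence $\chi=0$, and $\theta'$ also predicts the constant sequence $y^*$ exactly.

Now take $y_t=y^*$ for $t<0$, $y_0=y^*+1$, and
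$$y_t=f_{\theta\,t}=y^*+\alpha(\alpha+\beta)^{t-1}\qquad\text{for }t\ge1.$$
Comparing with the constant sequence in (6) gives $\sum_{t\ge1}L(y_t,f_{\theta'\,t})=0$. So $f_{\theta'\,t}=y_t$ for all $t\ge1$. The date $t=1$ gives $\delta\alpha=0$, the date $t=2$ gives $\delta\beta=0$, and the common fixed point gives $\delta\alpha_0=0$.

Under (B), $\delta\ell_t=\psi''(f_t)(f_t-y_t)\,\delta f_t$. Fix $j\in\{1,2\}$. Let $y$ equal $y^*$ at negative dates and be arbitrary at dates $0,\dots,j-1$, and set $y_t=f_t$ for $t\ge j$. Let $y'$ agree with $y$ before date $j$, equal $f_j+1$ at date $j$, and follow its own forecasts afterwards. Both sequences converge geometrically to $y^*$. All terms in (6) vanish except the one at date $j$. Hence $\delta f_j=0$, which suffices by Step 3.

*Step 5: Case (b).* Here $\delta\ell_t=\delta(\log f_t+y_t/f_t)$. Fix a compact sequence $y$ and let $z\to\infty$ in the identity $\delta\Delta_0(\cdot\,;y,z)/z=0$. The term at date $0$ tends to $\delta(1/f_0)$. For large $z$, the term at date $t\ge1$ is bounded by $C\rho^t$, because $1/f-y_t/f^2$ and its derivative are bounded on $\mathcal F$. We may therefore take limits term by term.

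Under (A), each term with $t\ge1$ is $O(\log z/z)$. Under (B),
$$\delta\ell_t=\big(1/f_t-y_t/f_t^2\big)\,\delta f_t.$$
If $\beta>0$ or $t=1$, then $f_t$ grows linearly in $z$ and this expression stays bounded. If $\beta=0$ and $t\ge3$, it does not depend on $z$. If $\beta=0$, the date $t=2$ contributes the limit $(1/f_2-y_2/f_2^2)\,\alpha\,\delta\beta$. Since $y_2$ is arbitrary and does not affect $\delta(1/f_0)$, this forces $\delta\beta=0$.

In every case $\delta(1/f_0)=0$, so $\delta f_0=0$ for all compact sequences. By shift invariance $\delta f_1=\delta f_2=0$, which suffices.

*Step 6: Case (c).* Here $\alpha_0=\delta\alpha_0=0$. We compare two sequences with the zero sequence in (6). A unit impulse has total loss $1+\alpha^2/(1-\beta^2)$. A block of $n$ alternating values $\pm1$ has total loss $n\{1+\alpha/(1+\beta)\}^2+O(1)$, and the remainder also has a bounded gradient. Hence
$$\delta\Big(\frac{\alpha^2}{1-\beta^2}\Big)=0,\qquad\delta\Big(\frac\alpha{1+\beta}\Big)=0.$$
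The first quantity divided by the square of the second is $(1+\beta)/(1-\beta)$. This gives $\delta\beta=0$, and then $\delta\alpha=0$. ∎

## References

Agarwal, N., Gonen, A. and Hazan, E. (2019). Learning in non-convex games with an optimization oracle. *Conference on Learning Theory*.

Anava, O., Hazan, E., Mannor, S. and Shamir, O. (2013). Online learning for time series prediction. *Conference on Learning Theory*.

Blanchard, M. (2024). Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124.

Block, A., Rakhlin, A. and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2.

Breidt, F. J., Crato, N. and de Lima, P. (1998). The detection and estimation of long memory in stochastic volatility. *Journal of Econometrics*, 83.

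Brock, T. and Nagler, T. (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

Brownlees, C. and Llorens-Terrazas, J. (2021). Empirical risk minimization for time series: nonparametric performance bounds for prediction. arXiv:2108.05184.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cover, T. M. (1965). Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*.

Dawid, A. P. (1984). Statistical theory: the prequential approach. *Journal of the Royal Statistical Society A*, 147.

Hannan, J. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18.

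Kuznetsov, V. and Mohri, M. (2020). Discrepancy-based theory and algorithms for forecasting non-stationary time series. *Annals of Mathematics and Artificial Intelligence*, 88.

Leonov, V. P. (1961). On the dispersion of time-dependent means of a stationary stochastic process. *Theory of Probability and its Applications*, 6.

Li, Z. and Tewari, A. (2018). Sampled fictitious play is Hannan consistent. *Games and Economic Behavior*, 109.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7.

Patton, A. J. (2011). Volatility forecast comparison using imperfect volatility proxies. *Journal of Econometrics*, 160.

Suggala, A. S. and Netrapalli, P. (2020). Online non-convex learning: following the perturbed leader is optimal. *Algorithmic Learning Theory*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

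Wei, C. Z. (1992). On predictive least squares principles. *Annals of Statistics*, 20.

West, K. D. (1996). Asymptotic inference about predictive ability. *Econometrica*, 64.

Wintenberger, O. (2021). Stochastic online convex optimization. Application to probabilistic time series forecasting. arXiv:2102.00729.
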